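\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\CC}{\mathcal C}
\newcommand{\dr}{\mathcal D}

\title[Growth of the optimal transportation cost constant]{Growth of the optimal transportation cost constant for mean reflected SPDEs with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study the best quadratic transportation cost constant, under the uniform norm on $[0,T]\times[0,1]$, that is valid for all mean reflected stochastic heat equations with $L$-Lipschitz coefficients and noise coefficient bounded by one. For path-dependent coefficients it equals $\exp\{(2T+o(1))L^4(\log L)^2\}$ as $L\to\infty$, and for pointwise coefficients its logarithm has exact order $L^4$. Both lower bounds come from driftless equations with degenerate, time-dependent noise coefficients.

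\section{Introduction}

This paper concerns the size of the constant in Talagrand's inequality for the stochastic partial differential equation (SPDE)
\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\partial_x^2u+f(t,x;u)=\sigma(t,x;u)\dot W+\dot K,\qquad t\in[0,T],\ x\in[0,1],\\
&u(0,x)=u_0(x),\qquad u(t,0)=u(t,1)=0,
\end{aligned}\right.
\end{equation}
subject to the mean reflection conditions
\begin{equation}\label{flat}
\E[h(t,x,u(t,x))]\ge0,\qquad \int_0^T\!\!\int_0^1\E[h(t,x,u(t,x))]\,K(\dd t,\dd x)=0 .
\end{equation}
Here $\dot W$ is a space-time white noise with filtration $\{\mathcal F_t\}$, $K$ is a deterministic measure, and $u_0\ge0$ is continuous with $u_0(0)=u_0(1)=0$. The coefficients may depend on the whole past of $u$.

Pathwise reflection for SPDEs goes back to Nualart and Pardoux \cite{NP} and to Donati-Martin and Pardoux \cite{DMP}. The problem \eqref{SPDE}--\eqref{flat}, in which only the law is constrained, was solved by Duan, Hu and Peng \cite{DHP}.

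We recall the inequality in question. For probability measures $\mu,\nu$ on a Polish space $(E,d)$, put
\[
W_p(\mu,\nu)=\inf\big(\E\,d(X,Y)^p\big)^{1/p},\qquad H(\nu|\mu)=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu ,
\]
where $(X,Y)$ ranges over the couplings of $\mu$ and $\nu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$.

\begin{definition}
We write $\mu\in T_p(C)$ if $W_p(\mu,\nu)^2\le 2CH(\nu|\mu)$ for every $\nu$.
\end{definition}

Talagrand \cite{Ta} proved $T_2$ for Gaussian measures, and Djellout, Guillin and Wu \cite{DGW} obtained it for diffusions by a Girsanov coupling. For heat equations with space-time white noise and the uniform norm, the additive case is due to Khoshnevisan and Sarantsev \cite{KS} and the multiplicative case to Shang and Zhang \cite{SZ19}. Zhang and Qian \cite{ZQ} treated \eqref{SPDE}--\eqref{flat}. In terms of the Lipschitz constant $L$ of the coefficients, their explicit constants are at least $\exp(cL^{10})$ for large $L$. For nonlinear $h$ they also grow with the bi-Lipschitz ratio of $h$.

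The closest upper estimates we know are in the recent work of Shang and Zhang \cite{SZ26} on invariant measures of equations with pointwise coefficients. The dissipativity they require is $O(L^4)$ for the $L^2$ norm and, on taking $p\approx\log L$ in their formula (2.6), $O(L^4(\log L)^2)$ for the uniform norm. These are sufficient conditions. The power four is also familiar from noise excitation \cite{KK,FJ}, where it describes the moments of the solution for a linearly growing $\sigma$. We know of no earlier lower bound showing that a bounded noise coefficient forces such growth of the $T_2$ constant.

Our aim is to determine how far the constants of \cite{ZQ} can be lowered. Under the assumptions of that paper, the best constant does not depend on $h$, and its logarithm is asymptotic to $2TL^4(\log L)^2$. If the coefficients depend on $u$ only through $u(t,x)$, the factor $(\log L)^2$ disappears, but the power four cannot be reduced.

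Two obstacles have to be overcome. First, when $f=0$ and $\sigma$ is bounded, the solution has Gaussian concentration uniformly in $L$, so moments and tails give no useful lower bound. We use the Poincar\'e inequality instead. In the path-dependent case we let the spatial maxima of the noise amplify an exponentially small signal. Second, a pointwise coefficient has no access to these maxima. In that case we construct a solution whose mass at time $t$, in suitable units, is either well below or above $e^{-t}$, except with probability $O(e^{-9t/4})$. Separating the two outcomes costs only $e^{2t}$ in squared gradient.

Section 2 states the two theorems, and Sections 3 and 4 prove them. The Appendix contains the maximal inequality for stochastic convolutions that gives the upper bounds.

\section{Statement of the main results}

Fix $T>0$. Let $|\cdot|^t_\infty$ be the uniform norm on $[0,t]\times[0,1]$, and equip $E=C([0,T]\times[0,1])$ with $|\cdot|_\infty^T$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The Dirichlet heat kernel $G_t(x,y)$ of $\partial_x^2$, with semigroup $P_t$, satisfies
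\begin{equation}\label{kernel}
\int_0^\infty\!\!\int_0^1e^{-2\lambda t}G_t(x,y)^2\,\dd y\,\dd t\le\min\Big\{1,\frac1{4\sqrt\lambda}\Big\},\qquad\lambda\ge0 .
\end{equation}
The second bound follows from $G_{2t}(x,x)\le(8\pi t)^{-1/2}$.

\begin{definition}[{\cite[Definition 2.3]{DHP}}]
A deterministic flat solution is a pair $(u,K)$ that satisfies \eqref{SPDE} in the weak sense together with \eqref{flat}. Here $u$ is continuous and adapted with $\E|u|_\infty^T<\infty$, and $K$ is a non-random measure, finite on compact subsets of $[0,T]\times(0,1)$.
\end{definition}

We use the following assumptions. Conditions (I) and (H) are those of \cite{ZQ}, with the bound on $\sigma$ normalized to one.

\begin{itemize}
\item[(I)] The maps $f,\sigma:[0,T]\times[0,1]\times E\to\mathbb R$ are measurable, $f(\cdot,\cdot\,;0)$ is bounded, $|\sigma|\le1$, and
\[
|f(t,x;u)-f(t,x;v)|+|\sigma(t,x;u)-\sigma(t,x;v)|\le L|u-v|_\infty^t .
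\]
\item[(II)] The coefficients are \emph{pointwise}: they are functions of $(t,x,u(t,x))$.
\item[(H)] Either $h(t,x,r)=r-y(t,x)$, where $y$ is continuous and vanishes for $t=0$ and for $x\in\{0,1\}$; or $h$ is continuous, increasing and uniformly bi-Lipschitz in $r$, with $h(t,x,0)\ge0$ and $h(t,0,0)=h(t,1,0)=0$.
\end{itemize}

\begin{proposition}[{\cite[Sections 3 and 4]{DHP}; see also \cite[Sections 3 and 4]{ZQ}}]\label{wp}
Assume {\rm(H)}.
\begin{itemize}
\item[(i)] Let $z$ be continuous and adapted, with $\E|z|_\infty^T<\infty$, initial value $u_0$ and zero boundary values. There is a deterministic pair $(\bar z,K)$ such that $\bar z\in E$ has zero initial and boundary values, $\partial_t\bar z-\partial_x^2\bar z=\dot K$, and $u=z+\bar z$ satisfies \eqref{flat}.
\item[(ii)] Under {\rm(I)} there is a unique deterministic flat solution. It has the form $u=z+\bar z$ of {\rm(i)}, where $\partial_tz-\partial_x^2z+f(t,x;u)=\sigma(t,x;u)\dot W$.
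\end{itemize}
\end{proposition}

For a fixed $h$, let $\CC(T,L)$ be the least $C$ such that the law of $u$ belongs to $T_2(C)$ on $E$ for all $u_0$ and all $f,\sigma$ satisfying (I). Define $\CC_{\rm pt}(T,L)$ in the same way under (I) and (II). Lemma \ref{reduce} below shows that neither number depends on $h$.

\begin{theorem}\label{thm1}
For every $T>0$ and every $h$ satisfying {\rm(H)},
\[
\lim_{L\to\infty}\frac{\log\CC(T,L)}{L^4(\log L)^2}=2T .
\]
The limit is unchanged if only equations with $f=0$ and $u_0=0$ are allowed.
\end{theorem}

\begin{theorem}\label{thm2}
There is an absolute constant $c_0>0$ such that, for every $T>0$ and every $h$ satisfying {\rm(H)},
\[
c_0T\le\liminf_{L\to\infty}\frac{\log\CC_{\rm pt}(T,L)}{L^4}\le\limsup_{L\to\infty}\frac{\log\CC_{\rm pt}(T,L)}{L^4}\le\frac T8 .
\]
The lower bound remains true if only equations with $f=0$ are allowed.
\end{theorem}

\begin{remark}
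By Lemma \ref{reduce}, both theorems also hold without reflection. The lower bounds are proved for the Poincar\'e inequality, which is weaker than $T_2$. They have no analogue for $T_1$: when $f=0$, Lemma \ref{subg} and the Gaussian integrability criterion \cite[Theorem 2.3]{DGW} give $T_1(C)$ with $C$ depending only on $T$.
\end{remark}

\begin{remark}
These are worst-case statements. Our noise coefficients depend on time and vanish on part of the state space, and we claim no lower bound for autonomous or uniformly elliptic $\sigma$. We do not determine the best constant in Theorem \ref{thm2}.
\end{remark}

\section{Proof of Theorem \ref{thm1}}

We begin with three lemmas that serve both theorems.

\begin{lemma}\label{reduce}
The numbers $\CC(T,L)$ and $\CC_{\rm pt}(T,L)$ equal the corresponding numbers for the equation with $K=0$ and no constraint. The same is true within the subclasses $f=0$, and $f=0$, $u_0=0$.
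\end{lemma}

\begin{proof}
If $u=z+\bar z$ is a flat solution, then $z$ solves the unreflected equation with coefficients $f(t,x;\cdot+\bar z)$ and $\sigma(t,x;\cdot+\bar z)$. Conversely, let $z$ solve an unreflected equation, and take $(\bar z,K)$ from Proposition \ref{wp}(i). Then $(z+\bar z,K)$ is the flat solution for $f(t,x;\cdot-\bar z)$ and $\sigma(t,x;\cdot-\bar z)$. These substitutions preserve (I), (II), $u_0$ and the condition $f=0$. Since $\bar z$ is deterministic, the two laws are translates of each other and have the same $T_2$ constant.
\end{proof}

From now on $K=0$, and $\mu$ is the law of $u$.

\begin{lemma}[{\cite[Lemma 3.1]{KS}}]\label{girs}
Let $H(\nu|\mu)<\infty$ and $\dd\mathbb Q=\frac{\dd\nu}{\dd\mu}(u)\,\dd\PP$. There is an adapted field $g$ such that $\widetilde W(\dd t,\dd x)=W(\dd t,\dd x)-g\,\dd t\,\dd x$ is a white noise under $\mathbb Q$, and
\[
\Gamma^2:=\E^{\mathbb Q}|g|_{L^2}^2=2H(\nu|\mu),\qquad\text{where }|g|_{L^2}^2=\int_0^T\!\!\int_0^1g^2\,\dd x\,\dd t .
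\]
\end{lemma}

Let $\tilde u$ solve the same equation as $u$ with noise $\widetilde W$, and put $w=u-\tilde u$. Under $\mathbb Q$ we have $W_2(\mu,\nu)\le\big\||w|_\infty^T\big\|_2$ and
\begin{equation}\label{diff}
\partial_tw-\partial_x^2w=-\hat f+\hat\sigma\,\dot{\widetilde W}+\sigma(t,x;u)g,\qquad w(0,\cdot)=0,
\end{equation}
where $\hat f=f(\cdot\,;u)-f(\cdot\,;\tilde u)$ and $\hat\sigma=\sigma(\cdot\,;u)-\sigma(\cdot\,;\tilde u)$. Since $\sigma$ is bounded, \eqref{kernel}, Lemma \ref{subg} and Gr\"onwall's inequality give $\big\||w|_\infty^T\big\|_2<\infty$.

The next lemma is the linearization of Otto and Villani \cite{OV}, written for the space $E$. Put $|\nabla F|(u)=\limsup_{v\to u}|F(v)-F(u)|/|v-u|_\infty^T$.

\begin{lemma}\label{poinc}
If $\mu\in T_2(C)$, then $\operatorname{Var}_\mu F\le C\int|\nabla F|^2\dd\mu$ for every bounded Lipschitz function $F$ on $E$.
\end{lemma}

\begin{proof}
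Center $F$, write $v=\operatorname{Var}_\mu F$, and let $\nu_t=(1+tF)\mu$ for small $t>0$. Then $W_2(\mu,\nu_t)^2\le Cvt^2+O(t^3)$. Let $F_r(u)$ be the supremum of the difference quotients of $F$ at $u$ over the open ball of radius $r$. For an optimal coupling $(X,Y)$ of $(\mu,\nu_t)$,
\[
tv=\E[F(Y)-F(X)]\le\|F_r(X)\|_2\,W_2(\mu,\nu_t)+2r^{-2}\sup|F|\,W_2(\mu,\nu_t)^2 .
\]
Divide by $t$ and let $t\to0$ to get $v\le C\|F_r(X)\|_2^2$. Then let $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: the upper bound.} We work under $\mathbb Q$. Fix $\gamma>1$ and set
\[
a=\gamma L^2\log L,\qquad\lambda=a^2,\qquad S=\lambda^{-1}\log a .
\]
On an interval $[t_0,t_1]\subset[0,T]$ of length at most $S$, define
\[
Y_t=\sup_{t_0\le s\le t}e^{-\lambda(s-t_0)}|w|_\infty^s .
\]
The field $\xi=e^{-\lambda(t-t_0)}\hat\sigma$ satisfies $|\xi(t,x)|\le LY_t$. The mild form of \eqref{diff}, started at $t_0$, gives
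\[
Y_{t_1}\le|w|_\infty^{t_0}+\frac L\lambda Y_{t_1}+|g|_{L^2}+\sup_{t_0\le t\le t_1,\,x}\Big|\int_{t_0}^t\!\int_0^1e^{-\lambda(t-s)}G_{t-s}(x,y)\xi(s,y)\widetilde W(\dd s,\dd y)\Big| .
\]
By Lemma \ref{maxineq} with $\alpha=0$, the last term has $L^2$ norm at most
\[
(1+o(1))L\sqrt{\frac{\log a}{2a}}\,\|Y_{t_1}\|_2=(\gamma^{-1/2}+o(1))\|Y_{t_1}\|_2 .
\]
For large $L$ both terms containing $Y_{t_1}$ can be absorbed on the left. Since $e^{\lambda S}=a$, we obtain
\[
\big\||w|_\infty^{t_1}\big\|_2\le C_\gamma a\big(\big\||w|_\infty^{t_0}\big\|_2+\Gamma\big).
\]
Iterating over $\lceil T/S\rceil$ intervals yields
\[
\big\||w|_\infty^T\big\|_2\le(2C_\gamma a)^{\lceil T/S\rceil}\Gamma=e^{(1+o(1))\lambda T}\Gamma .
\]
Hence $\log\CC(T,L)\le(2\gamma^2T+o(1))L^4(\log L)^2$. Let $\gamma\downarrow1$.

\medskip
\emph{Step 2: the example.} Fix $\theta\in(0,1)$ and $\tau\in(0,T/2)$. Because $\int_0^\infty e^{-2s}(8\pi s)^{-1/2}\dd s=1/4$, we can fix $\eta>0$ and $n\in\mathbb N$ such that
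\[
Q:=\sum_{j=1}^nq_je^{-2\eta j}>\frac\theta4,\qquad q_j:=\int_{(j-1)\eta}^{j\eta}\frac{\dd s}{\sqrt{8\pi s}} .
\]
For large $L$, now put
\[
a=\theta L^2\log L,\qquad t_k=2\tau+\frac{k\eta}{a^2},\qquad k_*=\Big\lfloor\frac{a^2(T-2\tau)}\eta\Big\rfloor,\qquad\e=e^{-\theta\eta k_*}.
\]
Let $r=a^{-1}\log L$ and $x_i=2ir$ for $1\le i\le N:=\lfloor(2r\log L)^{-1}\rfloor$. Thus $N=L^{2-o(1)}$ and $x_i\le1/\log L$. For $u\in E$ define
\[
X(u)=u(\tau,1/2),\qquad v_{k,i}(u)=u(t_k,x_i)-P_{t_k-\tau}[u(\tau,\cdot)](x_i).
\]
Since $P_t1(x)\le x/\sqrt{\pi t}$, the functional $v_{k,i}$ has Lipschitz constant at most $L/L'$, where
\[
L'=L\big(1+(\sqrt{\pi\tau}\log L)^{-1}\big)^{-1}\sim L .
\]

Let $\psi$ be the continuous $4\e$-periodic function that equals $0$ on $[0,\e]$, equals $\e$ on $[2\e,3\e]$, and is affine on the two remaining intervals. It is $1$-Lipschitz. Set
\[
s_k(u)=\min\Big\{1,\ \max\Big(\psi(X(u)),\ L'\max_{0\le j\le k,\ i\le N}|v_{j,i}(u)|\Big)\Big\}.
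\]
Then $s_k$ is nondecreasing in $k$ and $L$-Lipschitz for $|\cdot|_\infty^{t_k}$. Take $f=0$, $u_0=0$ and
\[
\sigma(t,x;u)=\one_{[0,\tau]}(t)+\sum_{k=0}^{k_*-1}s_k(u)\one_{(t_k,t_{k+1}]}(t).
\]
Condition (I) holds. Along the solution, $X$ is a nondegenerate Gaussian variable whose law does not depend on $L$. Moreover $s_0=\psi(X)$ and
\begin{equation}\label{vki}
v_{k,i}=\sum_{j=1}^ks_{k-j}Z_{k,j,i},\qquad Z_{k,j,i}=\int_{t_{k-j}}^{t_{k-j+1}}\!\!\int_0^1G_{t_k-s}(x_i,y)\,W(\dd s,\dd y).
\end{equation}
By induction on $k$,
\begin{equation}\label{off}
s_{k_*}=0\quad\text{a.s. on }\{\psi(X)=0\}.
\end{equation}

\medskip
\emph{Step 3: amplification.} We claim that, for large $L$,
\begin{equation}\label{on}
\PP\big(\psi(X)=\e,\ s_{k_*}<1\big)\le\e^2 .
\end{equation}
Let $n\le k\le k_*$. The part of the sum \eqref{vki} with $j>n$ is $\mathcal F_{t_{k-n}}$-measurable. Let $e_{k,i}\in\{\pm1\}$ be its sign, taken to be $+1$ if it vanishes. Define
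\[
c_j=\frac{q_je^{-\eta j}}{L'Q},\qquad A_k=\bigcup_{i\le N}\bigcap_{j\le n}\{e_{k,i}Z_{k,j,i}\ge c_j\}\in\mathcal F_{t_k}.
\]

For $j\le n$, obtain $Z'_{k,j,i}$ from $Z_{k,j,i}$ by replacing $G$ with the heat kernel on $\mathbb R$ and restricting $y$ to $|y-x_i|<r$. For fixed $k$, these centered Gaussian variables are independent of one another and of $\mathcal F_{t_{k-n}}$. Their variances are $(1+o(1))q_j/a$. The time lags are at most $n\eta/a^2$, while $ra=\log L$ and $x_i$ is at distance at least $2r$ from the boundary. The method of images therefore gives
\[
\operatorname{Var}(Z_{k,j,i}-Z'_{k,j,i})\le e^{-c(\log L)^2}.
\]
So, with probability tending to one, all these differences are at most $L^{-2}$ in absolute value. For each $i$, the conditional probability that $e_{k,i}Z'_{k,j,i}\ge c_j+L^{-2}$ for all $j\le n$ is
\[
\exp\Big(-(1+o(1))\sum_{j\le n}\frac{ac_j^2}{2q_j}\Big)=L^{-\theta/(2Q)+o(1)}.
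\]
There are $L^{2-o(1)}$ independent trials, and $\theta/(2Q)<2$. Hence, uniformly in $k$,
\begin{equation}\label{fail}
\PP(A_k^c\,|\,\mathcal F_{t_{k-n}})\le\delta_L,\qquad\text{where }\delta_L\to0 .
\end{equation}

On $A_k$ we have $s_k\ge\min\{1,L'\sum_{j\le n}c_js_{k-j}\}$, and by construction $L'\sum_{j\le n}c_je^{-\eta j}=1$. Let $b_k$ count the indices $l\in[n,k]$ for which $A_l$ fails. Then
\[
s_k\ge\min\{1,\ s_0e^{\eta(k-n-b_k)}\}.
\]
Indeed, this is clear for $k<n$. In the induction step, use $s_k\ge s_{k-1}$ if $A_k$ fails or $s_{k-1}=1$, and use the preceding recursion otherwise.

The event in \eqref{on} thus forces $b_{k_*}>(1-\theta)k_*-n$. Some residue class modulo $n$ then contains more than $(1-\theta)k_*/n-1$ failures. By \eqref{fail} and a union bound over sets of indices, this has probability at most $2^{k_*}\delta_L^{(1-\theta)k_*/n-1}$. For large $L$ this is less than $e^{-2\theta\eta k_*}=\e^2$, which proves \eqref{on}.

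\medskip
\emph{Step 4: the test function.} Introduce the staircases
\[
g_0(y)=4\int_0^y\one_{\{\psi(z)=\e\}}\dd z,\qquad g_1(y)=4\int_0^y\one_{\{\psi(z)=0\}}\dd z .
\]
Both satisfy $|g_i(y)-y|\le4\e$. With $s=s_{k_*}$ and $\chi(y)=\max(-1,\min(y,1))$, let
\[
F=\chi\big((1-s)g_0(X)+s\,g_1(X)\big).
\]
This function is bounded and Lipschitz on $E$. Since $|F-\chi(X)|\le4\e$, its variance converges to $\operatorname{Var}\chi(X)>0$. Wherever $X\notin\e\mathbb Z$,
\[
|\nabla F|\le4(1-s)\one_{\{\psi(X)=\e\}}+4s\one_{\{\psi(X)=0\}}+8\e L .
\]
By \eqref{off} and \eqref{on}, $\int|\nabla F|^2\dd\mu\le CL^2\e^2$. Lemma \ref{poinc} gives
\[
\log\CC(T,L)\ge2\theta\eta k_*-O(\log L)=\big(2\theta^3(T-2\tau)-o(1)\big)L^4(\log L)^2 .
\]
Let $\theta\uparrow1$ and $\tau\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

We first study an auxiliary equation on a long interval. Let $R\in\{2\pi,3\pi,\dots\}$, $\ell\ge1$ and $\theta\in(0,1/2)$. Put
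\[
\varphi(x)=\sin x\,\one_{[0,\pi]}(x),\qquad\rho(x,v)=\min\{|v|,|v-\varphi(x)|\}.
\]
Consider, on $[0,R]$ with Dirichlet boundary conditions,
\begin{equation}\label{aux}
\partial_tV=\partial_x^2V+V+\ell\rho(x,V)\dot W,\qquad V(0,\cdot)=\theta\varphi,
\end{equation}
and let $m_t=\int_0^RV(t,x)\,\dd x$.

\begin{proposition}\label{gap}
There are absolute constants $\ell,\theta,C,t_0$ such that, for all $R$ as above and all $t\ge t_0$,
\[
\PP(m_t\le\theta/4)\ge\frac13,\qquad\PP(m_t\ge\theta)\ge\frac\theta3,\qquad\PP(\theta/4<m_t<1)\le Ce^{-9t/4}.
\]
\end{proposition}

The idea is that strong noise keeps $V$ close to $0$ or to $\varphi$, so an intermediate mass requires an interface between the two. As for the Fisher--Wright noise \cite{Tr}, an interface is governed by two Brownian particles that have not met. In $(0,\pi)$ such a pair dies at rate $1+4$, by the Karlin--McGregor formula \cite{KM}. The term $+V$ gives back $2$, which leaves a rate close to $3$. To control the mass outside $(0,\pi)$ we use square roots of local masses, a device familiar from work on dissipation such as \cite{KKMS}.

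\begin{proof}
\emph{Step 1: discretization.} Let $\kappa=\pi/k$ with $k$ a large integer, and let $\Lambda=\kappa\mathbb Z\cap(0,R)$ and $I=\kappa\mathbb Z\cap(0,\pi)$. Write $\Delta$ for the discrete Laplacian of mesh $\kappa$ and $\langle a,b\rangle=\kappa\sum_xa(x)b(x)$. Until the last step, $V$ denotes the solution of
\[
\dd V(x)=(\Delta+1)V(x)\,\dd t+\ell\kappa^{-1/2}\rho(x,V(x))\,\dd B^x,\qquad x\in\Lambda,
\]
with independent Brownian motions $B^x$, initial value $\theta\varphi$, and $V=0$ off $\Lambda$. The coefficients are Lipschitz in $(x,v)$. By Gy\"ongy's theorem \cite[Theorem 3.1]{Gy}, at each fixed time the linear interpolation of $V$ converges in $L^2(\Omega)$, uniformly in $x$, to the solution of \eqref{aux}. The constants below do not depend on $\kappa,R,\ell,\theta$.

For an It\^o process $X$, let $\dr X$ denote its drift coefficient. Since $\rho$ vanishes linearly at $0$ and at $\varphi(x)$, the process $V(x)$ has no local time at these levels. Tanaka's formula shows that $V\ge0$. It also shows that the deficit $D=(\varphi-V)_+$, which is supported in $I$, has martingale part $-\ell\kappa^{-1/2}\rho'\dd B^x$, where $\rho'=\rho\one_{\{V<\varphi\}}$. Because $(\Delta+1)\varphi\ge0$ on $I$, we have on all of $\kappa\mathbb Z$
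\begin{equation}\label{sub}
\dr V\le(\Delta+1)V,\qquad\dr D\le(\Delta+1)D .
\end{equation}
All covariations between $V$ and $D$ are nonpositive. Put $m=\langle V,1\rangle$ and $d=\langle D,1\rangle$. Then $\dr m\le m$, $\dr d\le d$ and $\dr(md)\le2md$. We shall also use
\begin{equation}\label{elem}
\rho\le V\le V\wedge\varphi+\rho,\qquad VD\le\rho'=V\wedge D,\qquad m+d\ge\langle\varphi,1\rangle\ge\tfrac32,
\end{equation}
and the fact that $\rho=V$ off $I$. In particular $m\wedge d\le2md$.

\medskip
\emph{Step 2: a Lyapunov function.} Write $\hat x=0.96\,(x-\pi/2)$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ near $[0,\pi]$ and compactly supported in $\{|\hat x|<\pi/2\}$. Define
\[
\Psi(x,y)=\zeta(x)\zeta(y)\cos\hat x\cos\hat y\,|\sin\hat x-\sin\hat y|\ge0,\qquad\Phi=\kappa^2\sum_{x,y}\Psi(x,y)V(x)D(y).
\]
Without the cutoffs and the absolute value, the kernel is $\frac12(\sin2\hat x\cos\hat y-\cos\hat x\sin2\hat y)$. This is an eigenfunction of $-\Delta_x-\Delta_y$, and its eigenvalue tends to $5(0.96)^2>4.6$ as $\kappa\to0$. If $x\ne y$, the five-point stencil at $(x,y)$ does not cross the diagonal. Hence, for $y\in I$ and small $\kappa$,
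\[
(\Delta_x+\Delta_y+4.6)\Psi(x,y)\le C\kappa^{-1}\one_{\{x=y\}}+C\one_{\{x\notin I\}} .
\]
Summing by parts and using \eqref{sub} and \eqref{elem}, we find
\begin{equation}\label{Phi}
\dr\Phi\le-2.6\,\Phi+C\langle\rho',1\rangle+Cd\,\langle\rho,1\rangle .
\end{equation}
We also have
\begin{equation}\label{Philow}
\Phi\ge c\,\langle V\wedge\varphi,1\rangle\,d .
\end{equation}
To see this, note that $\Psi\ge c|x-y|$ on $I^2$. The functions $V\wedge\varphi$ and $D$ take values in $[0,1]$, and one of them has mass at least $3/4$. Its pairing with $|x-\cdot|$ is bounded below uniformly in $x$, which gives \eqref{Philow}.

For $\delta,\eta\in(0,1/2)$, let $U=\Phi+\eta md$ and define two sets of bad times,
\[
\mathcal B_1=\{t:\langle\rho,1\rangle>\delta m\},\qquad\mathcal B_2=\{t:\langle\rho',1\rangle>\delta d\}.
\]
At all times, \eqref{elem} and \eqref{Phi} give $\dr U\le Cmd\le C\eta^{-1}U$. Outside $\mathcal B_1\cup\mathcal B_2$ we have $\langle\rho',1\rangle\le\delta(m\wedge d)\le2\delta md$ and $\langle V\wedge\varphi,1\rangle\ge m/2$. At such times, by \eqref{Philow},
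\[
\dr U+\tfrac52U\le-0.1\,\Phi+C(\delta+\eta)md\le0,
\]
once $\delta$ and $\eta$ are fixed as small absolute constants. Let $b_t^i$ be the Lebesgue measure of $\mathcal B_i\cap[0,t]$. For an absolute constant $C_1$, the process
\begin{equation}\label{sm1}
U_t\exp\big(\tfrac52t-C_1(b_t^1+b_t^2)\big)
\end{equation}
is therefore a nonnegative supermartingale.

\medskip
\emph{Step 3: the bad times.} It\^o's formula and the Cauchy--Schwarz inequality give
\[
\dr\sqrt d\le\tfrac12\sqrt d-\tfrac18\ell^2d^{-3/2}\langle\rho',\rho'\rangle\le\big(\tfrac12-c\ell^2\one_{\mathcal B_2}\big)\sqrt d .
\]
For $0\le j<R/\pi$, let $V_j$ and $\rho_j$ be the masses of $V$ and $\rho$ in $[j\pi,(j+1)\pi)$. Put
\[
\omega_j(x)=\frac1{\cosh(x-j\pi)},\qquad M_j=\langle V,\omega_j\rangle,\qquad S=\sum_j\sqrt{M_j}.
\]
The exponential decay of the weights gives $c\sqrt m\le S\le C\sum_j\sqrt{V_j}$. Since $\Delta\omega_j\le C\omega_j$ and $\langle\rho^2,\omega_j^2\rangle\ge c\rho_j^2$,
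\[
\dr S\le CS-c\ell^2\Sigma,\qquad\Sigma:=\sum_jM_j^{-3/2}\rho_j^2 .
\]
We have $V_j=\rho_j$ for $j\ge1$, and on $\mathcal B_1$ also $V_0\le m\le\delta^{-1}\sum_j\rho_j$. So on $\mathcal B_1$, H\"older's inequality yields
\[
S\le C\sum_j\sqrt{\rho_j}\le C\,\Sigma^{1/4}S^{3/4},
\]
that is, $\Sigma\ge cS$. These computations apply until $d$, respectively $S$, first vanishes. Each then stays at zero, because $e^{-t}d_t$ and $e^{-t}m_t$ are nonnegative supermartingales. For absolute constants $C_2,c_2>0$, it follows that
\begin{equation}\label{sm2}
S_t\exp(-C_2t+c_2\ell^2b_t^1)\qquad\text{and}\qquad\sqrt{d_t}\,\exp(-C_2t+c_2\ell^2b_t^2)
\end{equation}
are nonnegative supermartingales.

Fix $\ell$ with $c_2\ell^2\ge16C_1(C_2+3)$. We claim that for every $\beta\in(0,1]$ there is $s_0(\beta)$ such that
\begin{equation}\label{undecided}
\PP(\beta\le m_t\le1\text{ for some }t\ge s)\le Ce^{-9s/4},\qquad s\ge s_0(\beta).
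\end{equation}
The three processes in \eqref{sm1} and \eqref{sm2} start below an absolute constant. Outside an event of probability $Ce^{-9s/4}$, they stay below $e^{9s/4}$ forever. Suppose that they do, and that $\beta\le m_t\le1$ for some $t\ge s$. Then
\[
d_t\ge1/2,\qquad S_t\ge c\sqrt\beta,\qquad U_t\ge\eta\beta/2 .
\]
For large $s$, \eqref{sm2} forces $c_2\ell^2b_t^i\le(C_2+3)t$ for $i=1,2$, and so $C_1(b_t^1+b_t^2)\le t/8$. Now \eqref{sm1} gives $\frac12\eta\beta e^{19t/8}\le e^{9s/4}$, which is false for large $s$. This proves \eqref{undecided}.

\medskip
\emph{Step 4: both outcomes occur.} We have $m_0\le2\theta<1$. By the maximal inequality for $e^{-t}m_t$ and by \eqref{undecided} with $\beta=1$, the probability that $m$ ever reaches $1$ is at most $2\theta e^s+Ce^{-9s/4}$. Fix $s$, and then $\theta$, so that this is at most $1/2$. Apply \eqref{undecided} with $\beta=\theta/4$. For $t\ge t_0$ we get the first and third assertions on the lattice. They pass to the limit $\kappa\to0$ by the portmanteau theorem.

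Finally, $(\Delta+1)\varphi\le\kappa^2\varphi$ on $I$, so $\dr\langle D,\varphi\rangle\le\kappa^2\langle D,\varphi\rangle$. Since $\langle\varphi,\varphi\rangle=\pi/2$,
\[
\E\big[m_t\wedge\tfrac\pi2\big]\ge\E\langle\varphi-D_t,\varphi\rangle\ge\tfrac\pi2\big(1-(1-\theta)e^{\kappa^2t}\big).
\]
In the limit, $\frac\pi2\theta\le\E[m_t\wedge\frac\pi2]\le\theta+\frac\pi2\PP(m_t\ge\theta)$. As $1-2/\pi>1/3$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Step 1: the example.} Take $\ell$ and $\theta$ from Proposition \ref{gap}. For large $L$ put
\[
R=\pi\Big\lfloor\frac{L^2}{\pi\ell^2}\Big\rfloor,\qquad t_*=R^2T,\qquad A=e^{-t_*/12}.
\]
By the scaling of white noise, $u^\circ(t,x)=Ae^{-R^2t}V(R^2t,Rx)$ solves the driftless equation on $[0,1]$ with initial value $u_0(x)=\theta A\varphi(Rx)$ and noise coefficient
\[
\sigma^\circ(t,x,r)=\ell\sqrt R\,\min\big\{|r|,\ |r-Ae^{-R^2t}\varphi(Rx)|\big\}.
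\]
Let $u$ solve the same equation, with the same noise, for $\sigma=\sigma^\circ\wedge1$. Since $\ell\sqrt R\le L$, conditions (I) and (II) hold. By local pathwise uniqueness, $u=u^\circ$ on $\{|u|_\infty^T<1/L\}$.

We next show that
\begin{equation}\label{tail}
\PP\big(|u|_\infty^T\ge1/(2L)\big)\le5L^9A .
\end{equation}
The comparison principle \cite{DMP} gives $u\ge0$, because $u_0\ge0$ and $\sigma(t,x,0)=0$. By the mild formulation, $\int_0^1u(t,x)\,\dd x$ is then a nonnegative supermartingale, and it starts below $A$. Write $u=P_tu_0+Z$, where $0\le P_tu_0\le A$.

Cover $[0,T]\times[0,1]$ by $O(L^{24})$ boxes of size $L^{-16}\times L^{-8}$ contained in it. By Lemma \ref{subg}, outside an event of probability $O(L^{24}e^{-cL^6})=o(A)$, the oscillation of $Z$ on every box is at most $1/(8L)$. In that case, $u(t,x)\ge1/(2L)$ implies $u(t,\cdot)\ge1/(4L)$ on an interval of length $L^{-8}$. The mass then reaches $L^{-9}/4$, which has probability at most $4L^9A$. This proves \eqref{tail}.

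\medskip
\emph{Step 2: the test function.} For $v\in E$ let $M(v)=A^{-1}Re^{t_*}\int_0^1v(T,x)\,\dd x$, so that $M(u^\circ)=m_{t_*}$. Let $\chi_1$ rise linearly from $0$ to $1$ on $[\theta/2,\theta]$, and let $\chi_2$ fall linearly from $1$ to $0$ on $[1/2,3/4]$. Extend both by constants and set
\[
F(v)=\chi_1(M(v))\,\chi_2(L|v|_\infty^T).
\]
By \eqref{tail}, $F(u)=\chi_1(m_{t_*})$ with probability tending to one. Proposition \ref{gap} then shows that $\operatorname{Var}_\mu F$ is bounded away from zero. Moreover, almost surely,
\[
|\nabla F|(u)\le CA^{-1}Re^{t_*}\one_{\{\theta/2\le m_{t_*}\le\theta\}}+4L\one_{\{|u|_\infty^T\ge1/(2L)\}} .
\]
Consequently,
\[
\int|\nabla F|^2\dd\mu\le CR^2A^{-2}e^{-t_*/4}+CL^{11}A\le CL^{11}e^{-t_*/12}.
\]
Since $t_*\sim TL^4/\ell^4$, Lemma \ref{poinc} gives the lower bound with $c_0=1/(12\ell^4)$.

\medskip
\emph{Step 3: the upper bound.} Return to \eqref{diff} under $\mathbb Q$. By (II), $|\hat f|$ and $|\hat\sigma|$ are at most $L|w|$ pointwise. Fix $\gamma>1$ and let $\lambda=\gamma^2L^4/16$. As in \cite{FK}, consider $\mathcal N=\sup_{t,x}e^{-\lambda t}\|w(t,x)\|_2$. The It\^o isometry and \eqref{kernel} give
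\[
\mathcal N\le(L/\lambda+\gamma^{-1/2})\,\mathcal N+\Gamma .
\]
For large $L$, therefore, $\big\||w|_{L^2}\big\|_2\le C_\gamma\sqrt T e^{\lambda T}\Gamma$.

To pass to the uniform norm, add $L^6w$ to both sides of \eqref{diff} and use the semigroup $e^{-L^6t}P_t$. In the notation of the Appendix, \eqref{kernel} gives
\[
|w|_\infty^T\le(L^6+L)|w|_{L^2}+|g|_{L^2}+\big|Z^{L^6}[\hat\sigma]\big|_\infty^T .
\]
Apply Lemma \ref{maxineq} with $\alpha=2$, $a=L^3$ and $Y_t=L|w|_\infty^{t\wedge T}$. The last term has $L^2$ norm $o(1)\big\||w|_\infty^T\big\|_2$ and can be absorbed. Hence $\log\CC_{\rm pt}(T,L)\le2\lambda T+O(\log L)$. Let $\gamma\downarrow1$.
\end{proof}

\section{Appendix}

Here $W$ is a white noise with respect to an arbitrary filtration satisfying the usual conditions. For $\lambda\ge0$ and a predictable field $\xi$, write
\[
Z^\lambda[\xi](t,x)=\int_0^t\!\int_0^1e^{-\lambda(t-s)}G_{t-s}(x,y)\xi(s,y)\,W(\dd s,\dd y).
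\]
The first estimate is standard.

\begin{lemma}\label{subg}
Let $|\xi|\le1$ and $Z=Z^\lambda[\xi]$. There are absolute constants $c,C>0$ such that, for every $y>0$ and every box $B$ of time length $r^2$ and space length $r$,
\[
\PP(|Z(t,x)|>y)\le2e^{-2\sqrt\lambda\,y^2},\qquad\PP(\operatorname{osc}_BZ>y)\le Ce^{-cy^2/r}.
\]
If $\xi$ vanishes up to a stopping time $\tau$, the same bounds hold under $\PP(\cdot\,|A)$ for every $A\in\mathcal F_\tau$ of positive probability.
\end{lemma}

\begin{proof}
Both $Z(t,x)$ and $Z(t,x)-Z(t',x')$ are terminal values of continuous martingales. The bracket of the first is bounded by \eqref{kernel}. By the sine expansion of $G$, the bracket of the second is at most
\[
C\sum_{k\ge1}\min\{k^{-2},\,|t-t'|+|x-x'|^2\}\le C\big(|t-t'|^{1/2}+|x-x'|\big),
\]
uniformly in $\lambda$. The exponential martingale inequality gives the first assertion and shows that $Z$ has sub-Gaussian increments. Dudley's chaining bound \cite[Theorem 8.1.6]{Ve} gives the second. If $\xi$ vanishes up to $\tau$, these processes remain martingales with the same brackets under $\PP(\cdot\,|A)$.
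\end{proof}

The next lemma allows a random bound on $\xi$ with only two moments. Stopping arguments are used for this purpose in \cite{SZ19}. The point here is to keep the exact leading constant.

\begin{lemma}\label{maxineq}
Fix $\alpha\in\{0,2\}$. For large $a$, put
\[
\lambda=a^2,\qquad S=a^{\alpha-2}\log a,\qquad\beta=\sqrt{\frac{(1+\alpha)\log a}{2a}} .
\]
If $|\xi(t,x)|\le Y_t$ for a continuous, adapted, nondecreasing process $Y$, then
\[
\big\||Z^\lambda[\xi]|_\infty^S\big\|_2\le(1+o(1))\,\beta\,\|Y_S\|_2\qquad(a\to\infty),
\]
uniformly in $\xi$ and $Y$.
\end{lemma}

\begin{proof}
Write $Z^*[\xi]=|Z^\lambda[\xi]|_\infty^S$. Suppose first that $|\xi|\le1$. Cover $[0,S]\times[0,1]$ by $N\le Ca^{1+\alpha}(\log a)^4$ boxes with $r=(a\log a)^{-1}$, and choose a point in each. For $\e\in(0,1)$, Lemma \ref{subg} gives
\[
\PP(Z^*[\xi]>\beta y)\le2Na^{-(1+\alpha)(1-\e)^2y^2}+CNa^{-c\e^2y^2\log a}.
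\]
Integrating over $y\ge(1-\e)^{-2}$, and then letting $\e$ be small, we obtain a function $\delta(a)\to0$, independent of $\xi$, such that
\begin{equation}\label{excess}
\E(Z^*[\xi]-\beta)_+^4\le\delta(a)\beta^4 .
\end{equation}
The conditional version holds as in Lemma \ref{subg}.

In the general case, fix $q>1$ and $n\in\mathbb N$. For $j\in\mathbb Z$ define
\[
\tau_j=\inf\{t:Y_t>q^j\}\wedge S,\qquad\xi_j=\xi\one_{(\tau_{j-n},\tau_j]},\qquad R_j=(Z^*[\xi_j]-\beta q^j)_+ .
\]
Then $|\xi_j|\le q^j$, and $\xi_j=0$ unless $\tau_{j-n}<S$. Conditioning on that event in \eqref{excess} gives
\[
\E R_j^4\le\delta(a)\beta^4q^{4j}\,\PP(Y_S>q^{j-n}).
\]
Thus $\Xi=\sum_jq^{-2j}R_j^4$ satisfies $\E\,\Xi\le C_{q,n}\delta(a)\beta^4\E Y_S^2$.

On $\{Y_S=0\}$ the convolution vanishes. On $\{q^{k-1}<Y_S\le q^k\}$ we have $\xi=\sum_{i\ge0}\xi_{k-in}$ almost everywhere. The remainder after $i$ terms is bounded by $q^{k-in}$, so its convolution tends to zero uniformly in probability. Since $R_j\le\Xi^{1/4}q^{j/2}$, we get on this event
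\[
Z^*[\xi]\le\frac{\beta q^k}{1-q^{-n}}+\sum_{j\le k}R_j\le\frac{q\beta Y_S}{1-q^{-n}}+C_q\,\Xi^{1/4}Y_S^{1/2}.
\]
By the Cauchy--Schwarz inequality, the last term has $L^2$ norm at most $C_{q,n}\delta(a)^{1/4}\beta\|Y_S\|_2$. Let $a\to\infty$, then $n\to\infty$, and finally $q\downarrow1$.
\end{proof}

\end{document}
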